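# A Short Proof of the Entropy–Fidelity Tradeoff in Universal Simulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the simulation of an unknown memoryless source from a training sequence, when the law of the output may deviate from that of the source by a prescribed amount. Merhav and Weinberger found a single-letter formula for the largest attainable conditional entropy of the output given the training data. We give a short, complete proof of their theorem. Our simulator copies a short prefix of the training sequence to its output and bases all later decisions on that prefix. The conditional laws of the output are then known exactly, and the only probabilistic estimate needed is Chebyshev's inequality.**

## I. Introduction

A simulator turns fair random bits into data that imitate a given source. The case of a known source was treated by Han and Verdú [1] and, with fidelity criteria, by Steinberg and Verdú [8].

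In the universal problem of Merhav and Weinberger [4], the source is seen only through a training sequence $X^m$. The output $Y^n$ must follow the source law exactly while depending on $X^m$ as little as possible (see [3] for a sequential version). In [5], the same authors allowed the output law to lie within distance $D$ of the source law, and identified the best asymptotic value of $\frac1nH(Y^n|X^m)$. A journal version, which covers several distance criteria, appeared as [6].¹

The difficult half of their theorem is the direct part, because the distance is computed from the law of each output symbol given the *earlier output symbols*. The scheme of [5] quantizes the empirical distribution of $X^m$ and runs a memoryless source selected by the result. This selection is hidden from an observer of the output, whose law is therefore a mixture. To control its conditional probabilities, [5] separates the components by disjoint typical sets, bounds their weights by large deviations, estimates a ratio of two mixtures, and treats atypical pasts and early times separately.

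In this note, we remove the need for that analysis by changing the scheme. The simulator uses only $k=o(n)$ training symbols, and *it begins by outputting them*. Its selection is then a function of the past output, so there is no mixture to analyze. The price is $k$ output symbols that carry no conditional entropy.

The converse below is the argument of [5] in geometric form. The use of an empirical estimate and of time-sharing also comes from [5]. The visible prefix is analogous to the header of a two-part universal code (see, e.g., [7]). To absorb the estimation error, we optimize over a confidence set, which is the optimism principle of sequential learning (see, e.g., [2]). No result of these papers is assumed. The extensions in [5] to Markov sources and to the $\bar\rho$ distance are not discussed here.

¹ All comparisons refer to the proof in [5]. The proofs in [6] were not available to the present author.

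## II. Notation and Problem Formulation

Let $\mathcal A$ be a finite alphabet, let $\mathcal P$ be the simplex of distributions on $\mathcal A$, and let $\|\cdot\|$ be the Euclidean norm. We write $a^i=(a_1,\dots,a_i)$, and $H(q)$ for the entropy of $q\in\mathcal P$. Logarithms are to base 2.

The training sequence $X^m$ is i.i.d. with an unknown law $P\in\mathcal P$. A *scheme* is a map $Y^n=\psi(X^m,U^\ell)$, where the key $U^\ell$ consists of fair bits independent of $X^m$. As in [5], the key length is unrestricted. The law of $Y^n$ is denoted by $Q^n$, and its marginals and conditionals by $Q(a^{i-1})$ and $Q(\cdot|a^{i-1})$.

Let $\rho:\mathcal P\times\mathcal P\to[0,\infty]$ be a distance measure, with $\rho(q,q)=0$ for all $q$. It need not be symmetric or convex. The distance between the source law $P^n$ and the output law is

$$
\rho_n(P^n,Q^n)=\frac1n\sum_{i=1}^n\sum_{a^{i-1}}Q(a^{i-1})\,\rho\big(P,Q(\cdot|a^{i-1})\big), \tag{1}
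$$

where strings of probability zero are omitted. Given $D\ge0$, the goal is to maximize $H(Y^n|X^m)$ subject to $\rho_n(P^n,Q^n)\le D$, using a scheme that does not depend on $P$.

## III. Main Result

Following [5], set

$$
\phi(D)=\sup\{H(q):\ \rho(P,q)\le D\},
$$

and let $\bar\phi$ be the upper concave envelope of $\phi$. Let $\mathcal C\subset\mathbb R^2$ be the convex hull of the points $(\rho(P,q),H(q))$ with $\rho(P,q)<\infty$. Then

$$
\bar\phi(D)=\sup\{h:\ (d,h)\in\mathcal C,\ d\le D\}. \tag{2}
$$

Indeed, the right side is concave in $D$ and dominates $\phi$, so it dominates $\bar\phi$. Conversely, suppose that $d\le D$ and that

$$
(d,h)=\sum_{j=1}^J\lambda_j\big(\rho(P,v_j),H(v_j)\big) \tag{3}
$$

is a convex combination. The numbers $D_j=\rho(P,v_j)+D-d$ average to $D$, so $h\le\sum_j\lambda_j\phi(D_j)\le\bar\phi(D)$.

***Theorem 1*** (Converse, [5]): Every scheme with $\rho_n(P^n,Q^n)\le D$ satisfies $H(Y^n|X^m)\le H(Y^n)\le n\bar\phi(D)$.

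*Proof.* Give the distribution $Q(\cdot|a^{i-1})$ the weight $Q(a^{i-1})/n$. These weights sum to one, so (1) and the chain rule for entropy give

$$
\Big(\rho_n(P^n,Q^n),\ \tfrac1nH(Y^n)\Big)\in\mathcal C. \tag{4}
$$

Now apply (2) and the fact that conditioning does not increase entropy. ∎

***Theorem 2*** (Direct, [5]): Fix $\rho$ and $D\ge0$. There are schemes $\psi_{m,n}$, independent of $P$, with the following property. Suppose that $P\in\mathcal P$ satisfies:

(i) $\rho$ is continuous at $P$, uniformly in its second argument. That is,
$$
\omega(t):=\sup\big\{|\rho(P',q)-\rho(P,q)|:\ \|P'-P\|\le t,\ q\in\mathcal P\big\}\to0\quad\text{as } t\to0.
$$

(ii) $\rho(P,\cdot)$ is continuous, and is bounded by some $B<\infty$.

Then, as $m,n\to\infty$,

$$
\limsup\rho_n(P^n,Q^n)\le D
\qquad\text{and}\qquad
\tfrac1nH(Y^n|X^m)\to\bar\phi(D).
$$

*Discussion:* (a) No relation between $m$ and $n$ is required. (b) The hypotheses are needed only at the true source. For example, the divergence $\rho(P,q)=\sum_aq(a)\log[q(a)/P(a)]$ is covered at every strictly positive $P$. (c) The proof includes the endpoint $D=0$. It also includes nonconcave $\phi$, where the time-sharing parameters depend on the unknown $P$.

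To describe the scheme, let $n\ge2$ and put

$$
k=\min\{m,\lfloor\sqrt n\rfloor\},\qquad N=n-k,\qquad \epsilon=k^{-1/3}.
$$

Thus $\epsilon\to0$ and $N/n\to1$. A *plan* is a list $\mathbf q=(q_1,\dots,q_N)\in\mathcal P^N$. Its entropy and its distance from $P'$ are the averages

$$
H(\mathbf q)=\frac1N\sum_{i=1}^NH(q_i),\qquad \rho(P',\mathbf q)=\frac1N\sum_{i=1}^N\rho(P',q_i).
$$

The scheme has three steps.

1. **Copy.** Output $Y^k=X^k$, and let $\hat P$ be the empirical distribution of this prefix.
2. **Select.** Call $\mathbf q$ *admissible* if $\rho(P',\mathbf q)\le D$ for some $P'\in\mathcal P$ with $\|P'-\hat P\|\le\epsilon$. The plan $(\hat P,\dots,\hat P)$ is always admissible. By a fixed rule depending only on $\hat P$, select an admissible plan $\hat{\mathbf q}$ whose entropy is within $\epsilon$ of the supremum over admissible plans.
3. **Draw.** Use the key to draw $Y_{k+i}\sim\hat q_i$ independently, for $i=1,\dots,N$.

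*Proof.* We first take the draws in Step 3 to be exact, as in [5], and pass to a finite key at the end.

Given $X^m$, the last $N$ output symbols have the product law $\hat q_1\times\dots\times\hat q_N$. This law is a function of $X^k=Y^k$, so it is also their law given $Y^k$. Hence the law of $Y_{k+i}$ given the past output is exactly $\hat q_i$. Each of the first $k$ symbols has law $P$ given its past, and is determined by $X^m$. Therefore

$$
\rho_n(P^n,Q^n)=\frac Nn\,\boldsymbol E\,\rho(P,\hat{\mathbf q}),
\qquad
\frac1nH(Y^n|X^m)=\frac Nn\,\boldsymbol E\,H(\hat{\mathbf q}). \tag{5}
$$

Let $G$ be the event $\|\hat P-P\|\le\epsilon$. Since $\boldsymbol E\|\hat P-P\|^2=\frac1k\sum_aP(a)(1-P(a))\le\epsilon^3$, Chebyshev's inequality gives $\Pr(G^c)\le\epsilon$.

*Distance.* On $G$, the distribution $P'$ that makes $\hat{\mathbf q}$ admissible is within $2\epsilon$ of $P$, so $\rho(P,\hat{\mathbf q})\le D+\omega(2\epsilon)$. Off $G$, we have $\rho(P,\hat{\mathbf q})\le B$. By (5),

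$$
\rho_n(P^n,Q^n)\le D+\omega(2\epsilon)+\epsilon B=D+o(1). \tag{6}
$$

*Entropy.* By (ii), $\mathcal C$ is the convex hull of a compact subset of the plane, so it is compact. Thus the supremum in (2) is attained at a fixed point of the form (3). Build a plan $\mathbf q^*$ from $\lfloor\lambda_jN\rfloor$ copies of each $v_j$, and fill the remaining places with a $v_j$ of least $\rho(P,v_j)$. Then

$$
\rho(P,\mathbf q^*)\le D,\qquad H(\mathbf q^*)\ge\bar\phi(D)-\frac{J\log|\mathcal A|}{N}.
$$

On $G$, this plan is admissible with $P'=P$, so $H(\hat{\mathbf q})\ge H(\mathbf q^*)-\epsilon$. Off $G$, we have $H(\hat{\mathbf q})\ge0$. By (5),

$$
\frac1nH(Y^n|X^m)\ge\frac Nn\big[(1-\epsilon)H(\mathbf q^*)-\epsilon\big]\ge\bar\phi(D)-o(1). \tag{7}
$$

For the reverse inequality, the pairs (4) lie in the compact set $\mathcal C$, and by (6) each of their limit points has first coordinate at most $D$. Hence (2) gives $\limsup\frac1nH(Y^n)\le\bar\phi(D)$. Together with (7), this yields $\frac1nH(Y^n|X^m)\to\bar\phi(D)$.

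*Finite key.* Before Step 3, round each $\hat q_i$, by a fixed rule, to a nearest distribution whose probabilities are multiples of $2^{-k}$. Each draw can then be made exactly from $k$ fresh key bits. The rounded plan is still a function of $X^k$, so (5) holds for it. Since $H$ and $\rho(P,\cdot)$ are uniformly continuous on $\mathcal P$, rounding changes both quantities in (5) by $o(1)$. ∎

*Remark:* The normalization $\rho(q,q)=0$ is only a convenience. Without it, let $D$ be any level at which the set defining $\phi(D)$ is nonempty, and let Step 2 select a fixed default plan when none is admissible. This never happens on $G$, where $\mathbf q^*$ is admissible. The only other change is an extra term $k\rho(P,P)/n=o(1)$ in the distance in (5) and (6).
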